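# Communication Limits of Distributed Ranking of Generative Models via Precision, Density and Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

When reference data are divided among clients, one score per client suffices to recover the centralized ranking of generative models under kernel distances and under Recall. We study how far this result can be extended to Precision, Density and Coverage if clients may send arbitrary messages. The answer depends on the geometry of the $d$-dimensional embedding space. Coverage can be ranked with polynomial communication in two rounds, but one round requires $\Omega(2^{d/2})$ bits. We give a one-round protocol showing that the exponent $1/2$ is exact unless there are sphere packings exponentially denser than Minkowski's bound. For Precision and Density, no number of rounds avoids exponential cost. With $k$ clients, $n$ samples and neighborhood size $K$, the optimal communication for Precision is $\min\{n,kK\tau_d\}$, where $\tau_d$ is the kissing number. For Density and large $n$ it is $k\tau_d$. Both bounds are tight up to factors polynomial in the dimension, the bit precision and $\log n$.

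## 1 Introduction

Generative models are commonly compared by scoring their samples against a reference dataset. Distances such as the kernel distance (KD) and the Fréchet distance (FD) give an overall score. Precision and Recall (Kynkäänniemi et al., 2019) and Density and Coverage (Naeem et al., 2020) use nearest-neighbor balls to measure fidelity and diversity separately.

In federated applications, the reference data belong to clients with different distributions. Wang et al. (2023) asked whether the clients' own scores determine the ranking given by the pooled data. They proved that averaging works for KD, observed that it works for Recall, and gave negative examples for FD. The other three scores were examined experimentally. On CIFAR-10, averaging changed the rankings under Precision and Density, while Coverage behaved like Recall.

These experiments do not show whether some other short message would recover the ranking. In this work, we allow every randomized protocol and bound the number of bits needed to rank just two models whose centralized scores differ by a constant. Table 1 summarizes the results.

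| Score | One round | Any number of rounds |
|---|---|---|
| KD, Recall (Wang et al.) | one score per client and model | the same |
| Coverage | at least $2^{d/2}$ | at most $k$ |
| Density | between $n/K$ and $n$ | $k\tau_d$ |
| Precision | between $n/K$ and $n$ | $kK\tau_d$ |

*Table 1: Worst-case communication for a constant score gap and large $n$, up to the polynomial factors specified in Section 3.*

Our contributions are as follows:

- We prove that one-round ranking by Coverage needs $\Omega(2^{d/2})$ bits, although a second round makes it cheap.
- We show that any exponential improvement of this lower bound would improve Minkowski's sphere packing bound exponentially.
- We determine the interactive cost of Precision and Density in terms of the kissing number.
- We show that, in one round, all three scores need communication linear in the size of the dataset once $d\ge5\log_2n+2$.

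## 2 Related Work

The closest work is Wang et al. (2023), whose setting we adopt. Salvy et al. (2026) study how high-dimensional hubness distorts nearest-neighbor scores in centralized evaluation. We know of no earlier communication lower bound for Precision, Density or Coverage.

A second line of work concerns nearest-neighbor search. Communication and sketching lower bounds appear in Andoni et al. (2006) and Indyk & Wagner (2018). Precision involves *reverse* nearest neighbors, whose number can be exponential in the dimension (see Arthur & Oudot, 2010). The bound $K\tau_d$ on that number is classical (Miller et al., 1997). Our lower bound shows that the same quantity governs a problem whose output is one bit.

Our Coverage lower bound builds on the hidden matching problem of Bar-Yossef et al. (2004) and its Boolean version, which Gavinsky et al. (2007) analyzed by hypercontractivity for uniformly random matchings. Geometry restricts the matchings available to us, so we prove a version for any edge-disjoint family. We obtain such a family from a greedy lattice in the style of Rogers (1950), using Voronoi's description of facet vectors by classes modulo $2$. Our one-round protocol samples random balls, as in Andoni & Indyk (2006). Its analysis combines an exchange argument for packings (Betke et al., 1994; Bezdek, 2002) with the use of concentration on decoding regions (Tillich & Zémor, 2004).

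## 3 Preliminaries

**Scores.** Let $X$ be a multiset of $n$ reference samples and $Y$ a multiset of generated samples in $\mathbb R^d$. We assume that no generated sample equals a reference sample. Write $B$ and $B^\circ$ for closed and open Euclidean balls. A point $x\in X$ *covers* $y$ in $X$ if $y$ is no farther from $x$ than the $K$-th nearest neighbor of $x$. Equivalently, counting $x$ itself,

$$\bigl|X\cap B^\circ(x,\|x-y\|)\bigr|\le K.\tag{1}$$

We use (1) as the definition for all multisets, including those with at most $K$ points. The scores are

$$\mathrm{Precision}=\frac{\#\{y:\text{some }x\text{ covers }y\}}{|Y|},\qquad
\mathrm{Density}=\frac{\#\{(x,y):x\text{ covers }y\}}{K|Y|},$$

$$\mathrm{Coverage}=\frac{\#\{x:x\text{ covers some }y\}}{n}.$$

With $\rho(x)=\mathrm{dist}(x,Y)$, Coverage counts $x$ exactly when $|X\cap B^\circ(x,\rho(x))|\le K$.

**Protocols.** The multiset $X$ is split among $k\ge2$ clients. The sizes of the parts and the samples $Y,Y'$ of two models are public. All coordinates are $b$-bit integers. Clients communicate with a server, and all parties share randomness. In a *round*, the clients send messages simultaneously, and between rounds the server may reply. The *cost* is the expected total number of bits on the worst input.

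A protocol *$\varepsilon$-ranks* by a score $S$ if the server names the model with the larger score, with probability at least $2/3$, whenever

$$|S(X,Y)-S(X,Y')|\ge\varepsilon\max\{1,S(X,Y),S(X,Y')\}.$$

Here $0<\varepsilon\le1$. For Precision and Coverage, this is an additive gap of $\varepsilon$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polynomial in $d$, $b$ and $\log(nk)$.

**Geometric constants.** The kissing number $\tau_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$. A covering argument and the bound of Kabatiansky & Levenshtein (1978) give

$$(2/\sqrt3)^d\le\tau_d\le2^{0.402d+o(d)}.$$

Let $\Delta_d$ be the optimal sphere packing density and put $\Gamma_d=2^d\Delta_d$. Minkowski's bound gives $\Gamma_d\ge1$, and Klartag (2025) proved $\Gamma_d=\Omega(d^2)$. To our knowledge, it is open whether $\Gamma_d$ can be exponentially large. See Zubrilina (2026) for recent upper bounds.

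## 4 Nearest-Neighbor Evaluation in Distributed Contexts

All proofs are given in the Appendix.

### 4.1 Coverage-based Evaluation in Distributed Settings

Coverage is an average over reference samples, as Recall is. However, one client's samples can shrink the balls of another. The first theorem shows that no short summary accounts for this effect.

**Theorem 1.** *For all sufficiently large $d$, all $k\ge2$, $K\ge1$ and $\varepsilon\le1/160$, every one-round protocol that $\varepsilon$-ranks by Coverage has cost $\Omega(2^{d/2})$, with an absolute implied constant. This holds on instances with $n\le K2^{O(d\log d)}$ and $b=O(d^2\log d)$.*

The proof uses a lattice in which each point has about $2^d$ neighbors that it can share a small, otherwise empty ball with. One client stores a bit near each lattice point. The other places its samples at the midpoints of a matching that the first client does not know.

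**Theorem 2.** *The following protocols $\varepsilon$-rank by Coverage, where $C$ is an absolute constant.*

1. *A two-round protocol of cost $\widetilde O(k/\varepsilon^2)$.*
2. *A one-round protocol of cost*

$$\widetilde O\Bigl(k+\frac K{\varepsilon^2}\min\Bigl\{3^{d/2}e^{C\sqrt{d\ln(2K/\varepsilon)}},\;2^{d/2}e^{C\sqrt{d\ln(2K\Gamma_d/\varepsilon)}}\Bigr\}\Bigr).$$

The two theorems immediately give the following.

**Corollary 1.** *Fix $k$, $K$ and $\varepsilon\le1/160$. Let $C_d$ be the optimal one-round cost for Coverage on instances with $b,\log n\le d^3$. Then*

$$\Omega(2^{d/2})\le C_d\le3^{d/2+o(d)}.$$

*If $\Delta_d=2^{-d+o(d)}$, then $C_d=2^{d/2+o(d)}$. More precisely, for fixed $\eta>0$ and large $d$, the inequality $C_d\ge2^{(1/2+\eta)d}$ implies $\Delta_d\ge2^{-d+\Omega(\eta^2d)}$.*

### 4.2 Precision- and Density-based Evaluation in Distributed Settings

For the two fidelity scores, the cost remains exponential under unlimited interaction, and the bounds match unconditionally.

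**Theorem 3.** *Let $d\ge2$, $n\ge4kK$ and $b\ge C\log(dn)$ for a sufficiently large absolute constant $C$. Fix $\varepsilon\le1/2$ and allow any number of rounds.*

1. *The optimal cost of $\varepsilon$-ranking by Precision is $\widetilde\Theta(\min\{n,kK\tau_d\})$. Two rounds attain it.*
2. *The optimal cost of $\varepsilon$-ranking by Density is $\widetilde\Omega(\min\{n/K,k\tau_d\})$ and $\widetilde O(\min\{n,k\tau_d\})$. In particular, it is $\widetilde\Theta(k\tau_d)$ when $n\ge kK\tau_d$.*

Thus, finding the exponential growth rate of either cost is equivalent to finding that of the kissing number. Since $0.402<1/2$, one-round Coverage is exponentially more expensive in the worst case than two-round Precision.

Our last result covers datasets of ordinary size in the one-round setting of Wang et al.

**Proposition 1.** *Let $\varepsilon\le1/160$, $n\ge CK$ and $b\ge C\log(dn)$ for a sufficiently large absolute constant $C$. One-round $\varepsilon$-ranking costs $\Omega(n/K)$ bits for Precision and Density whenever $d\ge2$, and for Coverage whenever $d\ge5\log_2n+2$.*

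## 5 Numerical Examples

**A unanimous reversal.** Take $d=K=1$, clients $\{0,10\}$ and $\{1,11\}$, and models $Y=\{4,7\}$ and $Y'=\{-1/2,100\}$. All local radii equal $10$, and all pooled radii equal $1$. Both clients prefer $Y$ under every score below, while the pooled data prefer $Y'$.

| Scores of $(Y,Y')$ | Precision | Density | Coverage |
|---|---|---|---|
| Either client | $(1,\,1/2)$ | $(2,\,1/2)$ | $(1,\,1/2)$ |
| Pooled data | $(0,\,1/2)$ | $(0,\,1/2)$ | $(0,\,1/4)$ |

**Standard embeddings.** For $n=50{,}000$, the Coverage condition in Proposition 1 holds for $d\ge81$, and then $\tau_d\ge n$ as well. Embeddings of dimension $1024$ or $2048$ therefore lie in the range where the bounds of Proposition 1 and Theorem 3 are linear in $n$.

## 6 Conclusion

The inexpensive distributed ranking available for KD and Recall extends to Coverage if a second round is allowed. It does not extend to Precision or Density under any protocol. These results concern worst-case datasets, and we have not determined the optimal dependence on $\varepsilon$. The one-round exponent for Coverage is determined only conditionally: it lies between $1/2$ and $\frac12\log_23$, and equals $1/2$ if Minkowski's packing exponent is optimal.

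## Appendix A: Proofs

### A.1 Conventions for the lower bounds

Stopping a protocol at $100$ times its cost adds at most $0.01$ to its error. We may therefore assume bounded message lengths.

By (1), a reference point of multiplicity at least $K+1$ covers nothing. Each construction below has a main part inside a ball $B(0,L)$, with $L\ge2$ an integer. We add two public components.

- **Padding.** Place $K+1$ reference copies of $4Le_1$. Clients add further copies of this point to reach their prescribed dataset sizes.
- **Anchors.** An anchor consists of a generated sample $y$, together with $K$ reference copies of $y+e_1$ and $K+1$ reference copies of $y+3e_1$. We place the anchors at distinct positive integer multiples of $20Le_1$.

These components change no covering relation within the main part. The padding prevents points of the main part from covering anything outside $B(0,10L)$. In an anchor, the $K$ copies of $y+e_1$ cover $y$ and no other generated sample.

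Consequently, a model consisting of $h$ anchor samples has Coverage $Kh/n$. A model consisting of one anchor sample and the point $-20Le_1$ has Precision and Density $1/2$. The two models can be given equal sample sizes by uniform repetition, which changes no score.

### A.2 Proof of Theorem 1

**Lemma 1 (hidden matching for an arbitrary family).** *Let $M_1,\dots,M_D$ be edge-disjoint matchings on a finite set $V$. Draw $\xi\in\{\pm1\}^V$, $j\in[D]$ and $\theta\in\{\pm1\}$ independently and uniformly. Form $E\subseteq M_j$ by keeping each edge independently with probability $1/4$. Write $W_e=\xi_z\xi_{z'}$ for $e=\{z,z'\}$.*

*A receiver sees $j$, $E$, $(\theta W_e)_{e\in E}$, and a $c$-bit message from a sender who sees only $\xi$. If the receiver guesses $\theta$ with probability at least $0.6$, then $c+1=\Omega(\sqrt D)$.*

*Proof.* By averaging, assume the message $\Pi$ is a function of $\xi$. For fixed $j$ and $E$, the bits $(W_e)_{e\in E}$ are independent and uniform. The chain rule gives

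$$I(W_E;\Pi)\le\sum_{e\in E}I(W_e;\Pi,W_{E\setminus e}).$$

Let $R$ be an independent, uniformly random subset of $V$. Fix $e\in M_j$. The events $e\in E$ and $e\cap R=\emptyset$ both have probability $1/4$. Conditionally on the second event, the set of edges of $M_j$ contained in $R$ has the law of $E\setminus e$. The bits $W$ of those edges are functions of $\xi_R$. By data processing and edge-disjointness,

$$\mathbb E_{j,E}\,I(W_E;\Pi)\le\frac1D\,\mathbb E_R\sum_{e\subseteq V\setminus R,\ |e|=2}I(W_e;\Pi,\xi_R).\tag{2}$$

Fix $R$ and put $\beta_e=\mathbb E[W_e\mid\Pi,\xi_R]$. The binary entropy satisfies $1-H(\frac{1+\beta}2)\le\beta^2$, so $I(W_e;\Pi,\xi_R)\le\mathbb E\beta_e^2$.

Given $\Pi$ and $\xi_R$, the remaining signs are uniform on a subset $F$ of their cube, of some density $\alpha$. Let $h=\sum_e\beta_eW_e$, summed over the pairs in $V\setminus R$. Hypercontractivity states that $\|h\|_q\le(q-1)\|h\|_2$ for polynomials of degree two and $q\ge2$ (O'Donnell, 2014, Chapter 9). With Hölder's inequality,

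$$\|\beta\|_2^2=\mathbb E[h\mid F]\le\alpha^{-1/q}(q-1)\|\beta\|_2.$$

Choosing $q=2+\log_2(1/\alpha)$ gives $\|\beta\|_2\le2+2\log_2(1/\alpha)$. There are at most $2^c$ messages, so $\Pr[\log_2(1/\alpha)>c+s]\le2^{-s}$. Hence (2) is $O((c+1)^2/D)$.

Let $U$ be an independent uniform string indexed by $E$. By Pinsker's inequality, both $(\Pi,W_E)$ and $(\Pi,-W_E)$ are within total variation $O((c+1)/\sqrt D)$ of $(\Pi,U)$, on average over $j$ and $E$. Success probability $0.6$ requires their average distance from each other to be at least $0.2$. ∎

**Lemma 2 (a lattice with many small empty balls).** *For $d\ge5$, there are a power of two $a\ge2^{-O(d^2\log d)}$, with $a<1$, and a lattice $\Lambda\subseteq2a\mathbb Z^{d-2}$ of rank $d-3$ with the following properties. Its minimum distance is at least $1$, and every nonzero class of $\Lambda/2\Lambda$ contains a vector $v$ such that*

$$\|v/2\|^2+2a^2<\min\{1,\|v/2-z\|^2\}\qquad\text{for all }z\in\Lambda\setminus\{0,v\}.\tag{3}$$

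*Proof.* Start with $\Lambda'=\mathbb Z^{d-3}$. While some $w\in\frac12\Lambda'$ has distance at least $1$ from $\Lambda'$, replace $\Lambda'$ by the lattice $\Lambda'\cup(\Lambda'+w)$. The minimum distance stays at least $1$, and the covolume halves. The covolume is at least the volume of a ball of radius $1/2$, so the process stops after $T=O(d\log d)$ steps. Now $\Lambda'\subseteq2^{-T}\mathbb Z^{d-3}$, and every class of $\Lambda'/2\Lambda'$ contains a vector of length less than $2$.

We add a coordinate to break ties. Let $Q=2^{T+2}$ and $f(z)=\sum_iQ^{i-1}z_i$. If $z\in\Lambda'$ and $0<\|z\|<4$, then $f(z)\ne0$, because the integers $2^Tz_i$ have absolute value less than $Q$. In each nonzero class, choose among the shortest vectors one, $v$, that minimizes $|f(v)|$. It is unique up to sign.

Choose a power of two $\gamma\le1$, with $\gamma\ge2^{-O(d^2\log d)}$, such that $\gamma^2f(z)^2\le4^{-T}/2$ whenever $\|z\|<2$. Set $\iota z=(z,\gamma f(z))$ and $\Lambda=\iota\Lambda'$. On $\Lambda'$, both $\|z\|^2$ and $f(z)^2$ are multiples of $4^{-T}$. With $g=\gamma^24^{-T}/2$, it follows that

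$$\|\iota v\|^2\le4-g,\qquad\|\iota u\|^2\ge\|\iota v\|^2+g$$

for every $u\ne\pm v$ in the class of $v$. Apply this to $u=v-2z$ and take $a=\gamma2^{-T}/8$, so that $2a^2<g/4$. ∎

**The matchings.** Take a sublattice $\Lambda_0$ of index two in $\Lambda$, and let $\Lambda_1=\Lambda\setminus\Lambda_0$. The set $\Lambda_1$ consists of $D=2^{d-4}$ classes modulo $2\Lambda$. From each, select a vector $v$ satisfying (3). In particular, $\|v\|<2$.

A volume comparison gives $|\Lambda_0\cap B(0,4j)|\le(8j+1)^d$. These counts cannot double at each of the first $Cd\log d$ steps when $C$ is large. So some $R=O(d\log d)$ satisfies

$$|\Lambda_0\cap B(0,R+4)|\le2\,|\Lambda_0\cap B(0,R)|.$$

Put $V_0=\Lambda_0\cap B(0,R)$, $V_1=\Lambda_1\cap B(0,R+2)$, $V=V_0\cup V_1$ and $N=|V_0|$. Translation by any selected $v$ maps $V_1$ into $\Lambda_0\cap B(0,R+4)$, so $|V_1|\le2N$. Since $V_1$ contains all selected vectors, $N\ge D/2$. The matchings

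$$M_v=\bigl\{\{z,z+v\}:z\in V_0\bigr\}$$

are edge-disjoint, because an edge determines $v$.

**The datasets.** Given an instance of Lemma 1 for these matchings, work in $\mathbb R^{d-2}\times\mathbb R^2$.

- The first model is $Y=\{(z,0,0):z\in V\}$. The second model $Y'$ consists of $\lceil N/18\rceil$ anchor samples.
- Client 2 is the sender. It holds $K+1$ copies of $(z,a\xi_z,0)$ for each $z\in V_0$, and $K+1$ copies of $(z,0,a\xi_z)$ for each $z\in V_1$.
- Client 1 is the receiver. For each $e=\{z,z+v\}\in E$ with $z\in V_0$, it independently draws uniform signs $\sigma,\sigma'$ subject to $\sigma\sigma'=\theta W_e$. It holds $K$ copies of $x_e=(z+v/2,a\sigma,a\sigma')$, and pads this collection to $KN$ points.

Scaling by $1/a$ gives integer coordinates with $O(d^2\log d)$ bits. For large $d$,

$$n\le3N(K+1)+KN+(2K+1)\lceil N/18\rceil+K+1\le8KN.$$

**The scores.** Client 2's points cover nothing. By (3),

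$$\rho(x_e)^2=\|v/2\|^2+2a^2<1.$$

The other points $x_{e'}$ are at distance at least $1$ from $x_e$. By (3) again, client 2's points at vertices outside $e$ are farther from $x_e$ than $\rho(x_e)$. Its point at $z$ has squared distance

$$\|v/2\|^2+a^2+a^2(\sigma-\xi_z)^2$$

from $x_e$. This is less than $\rho(x_e)^2$ if $\sigma=\xi_z$, and greater otherwise. The same holds at $z+v$ with $\sigma'$. Therefore the copies of $x_e$ count toward the Coverage of $Y$ exactly when

$$\sigma=-\xi_z\quad\text{and}\quad\sigma'=-\xi_{z+v}.$$

If $\theta=-1$, this never happens, and $Y$ has Coverage $0$. If $\theta=1$, the number of such edges is $\mathrm{Binomial}(N,1/8)$. For large $d$, the Coverage of $Y$ is then at least $KN/(9n)$ with probability at least $0.99$.

The Coverage of $Y'$ is $K\lceil N/18\rceil/n$. Outside the exceptional event, the better model thus determines $\theta$, and the gap is at least $KN/(20n)\ge1/160$. Given client 2's message, the receiver can simulate the rest of a one-round protocol. It succeeds with probability at least $2/3-0.02>0.6$. Lemma 1 gives cost $\Omega(\sqrt D)=\Omega(2^{d/2})$. ∎

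### A.3 Proof of Theorem 2

It suffices to estimate each model's Coverage with error less than $\varepsilon/2$, with probability at least $0.9$.

**Part 1.** Choose $O(\varepsilon^{-2})$ reference indices uniformly. The owners send these samples, and the server forwards each sample $x$ to all clients. Each client returns its number of points in $B^\circ(x,\rho(x))$. This determines whether Coverage counts $x$, and Hoeffding's inequality applies.

**Part 2.** Call a set *separated* if its pairwise distances are at least $1$. We first show that the balls around a separated set can be enlarged with little overlap.

**Lemma 3.** *Let $A\subset\mathbb R^d$ be finite and separated, and let $0<\gamma<1$.*

1. *For $r=1/\sqrt2$, every point lies in at most $2d$ of the balls $B(x,r)$, $x\in A$.*
2. *For $t=2\sqrt{\ln(2\Gamma_d/\gamma)/d}$ and $r=1/(1+3t)$, there are disjoint sets $G_x\subseteq B(x,r)$, $x\in A$, each of relative volume at least $1-\gamma$.*

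*Proof.* For the first claim, suppose that a point lies in at least two of the balls. The vectors from it to their centers are nonzero and have pairwise nonpositive inner products. There are at most $2d$ such vectors (Rankin, 1955).

For the second claim, it is enough to find one $x\in A$ for which a $1-\gamma$ fraction of $B(x,r)$ avoids all the other balls. We call that part $G_x$, delete $x$ and repeat.

Let $U=\bigcup_{x\in A}B(x,1)$. Embed $U$ in a large flat torus of volume $\mathcal V$, and let $P$ be a largest separated subset of the torus. From any translate of $P$, remove the points in $U$ and insert $A$. The result is separated, so at least $|A|$ points were removed. Averaging over translates gives

$$|A|\le\frac{|P|\operatorname{vol}U}{\mathcal V}\le\frac{\Delta_d\operatorname{vol}U}{\operatorname{vol}B(0,1/2)}=\frac{\Gamma_d\operatorname{vol}U}{\operatorname{vol}B(0,1)}.$$

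Hence some $x\in A$ has a Voronoi cell containing at least a $1/\Gamma_d$ fraction of $B(x,1)$. Translate so that $x=0$. Let $E$ be that part of the ball, and let $\mu$ be the uniform probability measure on $B(0,1)$.

Let $F$ consist of the points of $B(0,1)$ at distance at least $t$ from $E$. Midpoints between $E$ and $F$ have squared norm at most $1-t^2/4$. As in Arias-de-Reyna et al. (1998), the Brunn–Minkowski inequality gives $\mu(E)\mu(F)\le e^{-dt^2/4}$. Thus $\mu(F)\le\gamma/2$. Also,

$$\mu\{p:\|p\|^2\le1-t\}\le e^{-dt^2/4}\le\gamma/2.$$

Take $p\in B(0,1)$ outside these two exceptional sets, and let $u\in A\setminus\{0\}$. Since $p$ is within $t$ of the Voronoi cell and $\|u\|\ge1$, we have $\langle p,u\rangle\le(\frac12+t)\|u\|^2$. Therefore

$$\|rp-u\|^2\ge r^2\|p\|^2+\bigl(1-r(1+2t)\bigr)\|u\|^2>r^2(1-t)+rt\ge r^2.$$

So $rp$ lies in no other ball. ∎

**The protocol.** Put $\gamma=\varepsilon/200$, and let $r$ be either radius from Lemma 3. Define

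$$\kappa=1+\frac1d,\qquad u=\sqrt{\frac{2\ln(K/\gamma)}d},\qquad R^2=\kappa^2(1+r^2)(1+u),\qquad p=\frac{640dK}{\varepsilon^2n}.$$

A sample $x$ has *level* $j$ if $\kappa^j\le\rho(x)<\kappa^{j+1}$. Since $1\le\rho(x)\le2^{b+1}\sqrt d$, there are $J=O(d(b+\log d))$ levels. For each level $j$, the shared randomness supplies an independent Poisson process $\mathcal C_j$ of intensity $p/\operatorname{vol}B(0,r\kappa^j)$.

Each client sends every sample that is within $R\kappa^j$ of $\mathcal C_j$ for some $j$. The server computes the number $Z$ of pairs $(x,c)$ such that, with $j$ the level of $x$,

$$c\in\mathcal C_j\cap B(x,r\kappa^j)\quad\text{and}\quad\bigl|X\cap B(c,R\kappa^j)\cap B^\circ(x,\rho(x))\bigr|\le K.\tag{4}$$

It has received all the points needed to do so. Its estimate is $Z/(pn)$.

**Accuracy.** Let $S$ be the true Coverage. Consider the samples of level $j$ that Coverage counts. Each has at most $K-1$ others at distance less than $\kappa^j$. Greedy coloring splits them into $K$ sets, each separated after scaling by $\kappa^{-j}$. Apply Lemma 3 to each set, taking $G_x$ to be the whole ball in its first case. We obtain sets $G_x\subseteq B(x,r\kappa^j)$ of relative volume at least $1-\gamma$, and no point lies in more than $2dK$ of the sets of one level.

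Let $Z_1$ count the pairs in which Coverage counts $x$ and $c\in\mathcal C_j\cap G_x$. All these pairs satisfy (4). The mean and variance formulas for Poisson sums give

$$(1-\gamma)pnS\le\mathbb EZ_1\le pnS,\qquad\operatorname{Var}Z_1\le2dK\,pn.$$

Let $Z_2=Z-Z_1\ge0$. A sample counted by Coverage contributes at most $\gamma p$ to $\mathbb EZ_2$.

Now let $x$ be a sample that Coverage does not count, and rescale so that its level is $0$. Fix $K$ other samples $z$ in $B^\circ(x,\rho(x))$. A cap of the unit ball at height $u<1$ lies in a ball of radius $\sqrt{1-u^2}$. Hence, for $c$ uniform in $B(x,r)$ and each such $z$,

$$\Pr[\langle z-x,c-x\rangle<-\kappa ru]\le e^{-du^2/2}=\gamma/K.$$

If none of these $K$ events occurs, every such $z$ satisfies $\|z-c\|^2\le\kappa^2+r^2+2\kappa ru\le R^2$, and (4) fails. So $x$ also contributes at most $\gamma p$, and $\mathbb EZ_2\le\gamma pn$.

By the inequalities of Chebyshev and Markov, with probability at least $0.9$ we have both $|Z_1-\mathbb EZ_1|\le\varepsilon pn/4$ and $Z_2\le\varepsilon pn/10$. The error is then at most $\varepsilon/4+\varepsilon/10+\gamma<\varepsilon/2$.

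**Cost.** The expected number of samples sent is at most

$$Jpn(R/r)^d\le\frac{640e\,JdK}{\varepsilon^2}\,(1+r^{-2})^{d/2}e^{du/2}.$$

The factor $(1+r^{-2})^{d/2}$ equals $3^{d/2}$ for the first radius, and is at most $2^{d/2}e^{3dt}$ for the second. Each sample takes $O(db)$ bits. Substituting $u$ and $t$ completes the proof. ∎

### A.4 Proof of Theorem 3

We first recall why at most $K\tau_d$ points of any multiset cover a given $y$. Order the covering points by distance from $y$. If $x'$ precedes $x$ and they subtend an angle less than $60^\circ$ at $y$, then $\|x-x'\|<\|x-y\|$. By (1), each $x$ has at most $K-1$ such predecessors. Greedy coloring therefore gives $K$ classes, each of size at most $\tau_d$.

Also, a point that covers $y$ in $X$ covers it in every submultiset containing that point. Sending all the data always costs $\widetilde O(n)$.

**Upper bound for Precision.** Sample $O(\varepsilon^{-2})$ generated points. For each sampled $y$, every client sends its at most $K\tau_d$ locally covering points. The server keeps those that cover $y$ in the union of the received points. At most $K\tau_d$ remain, and they include every point that covers $y$ in $X$. The server sends them to all clients, who return their counts for (1). This decides whether $y$ is covered. The total cost is $\widetilde O(kK\tau_d/\varepsilon^2)$, and Hoeffding's inequality gives the required accuracy.

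**Upper bound for Density.** In one trial, choose uniformly a point $y\in Y$, an ordering of the clients, and an index $i\in[K\tau_d]$. The first client sends its $i$-th locally covering point, if there is one. The server collects the counts in (1) from the clients in order, and stops once their sum exceeds $K$. The trial succeeds if the point survives all clients. For true Density $S$, this has probability $S/(k\tau_d)$.

Condition on $y$ and on the set of the first $j$ clients. At most $K\tau_d$ points cover $y$ in their union, and each is selected with probability $1/(jK\tau_d)$. So a trial survives $j$ clients with probability at most $1/j$, and contacts $O(\log k)$ clients in expectation.

After $T$ trials, $k\tau_d$ times the success frequency is an unbiased estimate of $S$ with variance at most $k\tau_dS/T$. Taking $T=O(k\tau_d/\varepsilon^2)$ gives error less than $\frac\varepsilon2\max\{1,S\}$ with probability $0.9$, which suffices.

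The lower bounds use the following two facts.

**Lemma 4.**

1. *For $d\ge2$, there are at least $\tau_d/4$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $\frac12-\alpha$, where $\alpha=\Omega(d^{-2})$ and $\alpha\le1/4$.*
2. *Given unit vectors with pairwise distances at least $\beta\in(0,1]$, define the blocker of $x$ to be $x^*=(2-\beta^2/2)x$. Then $\|x^*-x\|=1-\beta^2/2$, while $\|x^*-x'\|^2\ge1+\beta^2/2$ for every other $x'$ in the family.*

*Proof.* Take an optimal kissing configuration. By averaging over directions, there is a unit vector $e$ such that at least a quarter of the configuration satisfies $\langle u,e\rangle\ge h:=1/(10d)$. Move each of these vectors to $(u-te)/\|u-te\|$. At $t=0$, the inner product of a pair has derivative

$$-(1-\langle u,u'\rangle)\langle u+u',e\rangle\le-h.$$

Its second derivative is bounded by an absolute constant on $[0,1/2]$. Taking $t$ to be a small constant times $h$ proves the first claim.

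For the second, put $\lambda=2-\beta^2/2$. Since $2\langle x,x'\rangle\le2-\beta^2$,

$$\|\lambda x-x'\|^2\ge1+\lambda(\lambda-2+\beta^2)\ge1+\beta^2/2.\qquad∎$$

We reduce from set disjointness: client $i$ holds $S_i\subseteq[N]$, and the server must decide whether $\bigcap_iS_i$ is empty. With constant error below $1/2$, this needs $\Omega(N)$ bits for $k\ge2$ (Kalyanasundaram & Schnitger, 1992), and $\Omega(kN)$ bits for $k=\Omega(\log N)$ (Braverman et al., 2013). It therefore needs $\widetilde\Omega(kN)$ bits for all $k\ge2$.

Let $M=\min\{\lceil\tau_d/4\rceil,\lfloor n/(4kK)\rfloor\}$, and take $u_1,\dots,u_M$ from Lemma 4. Let $Y=\{0\}$, and let $Y'$ be the model of score $1/2$ from Section A.1.

**Lower bound for Precision.** On a great circle through each $u_j$, choose a cluster of $K$ unit vectors within $\alpha/4$ of $u_j$, with pairwise distances at least $\beta=\alpha/(8K)$. Vectors in different clusters have squared distance at least $1+\alpha$. Label all these vectors $x_1,\dots,x_N$, where $N=KM$, and give them to client 1. In addition, client $i$ holds the blocker $x_l^*$ for each $l\notin S_i$, and a padding point for each $l\in S_i$. Including the public components, there are at most $(k+1)KM+5K\le n$ points, and we pad to $n$.

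No blocker covers $0$: its norm is at least $3/2$, and the $K$ points of its cluster lie within $1+\alpha/2$ of it. The ball $B^\circ(x_l,1)$ contains exactly the cluster of $x_l$ and any copies of $x_l^*$. So $x_l$ covers $0$ exactly when $l\in\bigcap_iS_i$.

The Precision of $Y$ is therefore $1$ if the sets intersect and $0$ otherwise. Ranking $Y$ against $Y'$ solves disjointness, and costs $\widetilde\Omega(kKM)$.

**Lower bound for Density.** Use $N=M$, with $K$ copies of $u_l$ and the blocker $u_l^*$ for each index $l$. By the same argument, the Density of $Y$ is $|\bigcap_iS_i|$. Its comparison with $1/2$ meets the gap condition for $\varepsilon\le1/2$. The cost is thus $\widetilde\Omega(kM)$.

Every distance comparison used in these two constructions is strict, with margin $1/\mathrm{poly}(d,n)$. Scaling and rounding to $O(\log(dn))$-bit integers preserves them all. ∎

### A.5 Proof of Proposition 1

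We reduce from the index problem. A sender holds $S\subseteq[N]$, and a receiver holding $j$ must decide whether $j\in S$. With constant error below $1/2$, the message needs $\Omega(N)$ bits (Kremer et al., 1999). Client 2 is the sender, and the receiver simulates all other parties.

Let $N=\lfloor n/(8K)\rfloor$. Take equally spaced unit vectors $w_1,\dots,w_N\in\mathbb R^2$, with blockers defined by $\beta=1/N$.

**Precision and Density.** Client 2 holds $K+1$ copies of $w_l^*$ for each $l\in S$, and client 1 holds $K$ copies of $w_j$. By Lemma 4, both scores of $Y=\{0\}$ equal $0$ if $j\in S$ and $1$ otherwise. Comparing with the model of score $1/2$ solves the index problem.

**Coverage.** Since $(2/\sqrt3)^5>2$, the assumption on $d$ gives $\tau_{d-2}\ge n$. Take $u_1,\dots,u_N\in\mathbb R^{d-2}$ and $\alpha$ from Lemma 4. Client 1 holds $K$ copies of $(\alpha w_j,u_i)$ for every $i$. Client 2 holds $K+1$ copies of $(\alpha w_l^*,0)$ for each $l\in S$. Let $Y=\{0\}$.

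Client 1's points have $\rho^2=1+\alpha^2$, and distinct ones have squared distance at least $1+2\alpha>\rho^2$. Their squared distance to client 2's $l$-th point is $1+\alpha^2\|w_j-w_l^*\|^2$, which is below $\rho^2$ exactly when $l=j$. So the Coverage of $Y$ is $0$ if $j\in S$ and $KN/n$ otherwise. A model of $\lceil N/2\rceil$ anchor samples lies between these values, at distance at least $K\lfloor N/2\rfloor/n\ge1/36$ from both.

Both constructions use at most $8KN\le n$ points before padding to $n$, and rounding works as in Section A.4. The cost is therefore $\Omega(N)=\Omega(n/K)$. ∎
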